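# Robust Support Recovery in a Sparse Linear Model: $O(k\log p)$ Samples Suffice with a Constant Fraction of Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact support recovery for a $k$-sparse regression vector in $\mathbb R^p$ when an adversary who has seen the data rewrites an $\varepsilon$-fraction of the $n$ labels. Maurya, Barik and Honorio (2026) analyze a trimmed LASSO for this task, with $n$ cubic in $k$ and $\varepsilon\log(1/\varepsilon)=O(k^{-1/2})$. We give an unconstrained non-convex program that needs only $n=\Omega(k\log p)$ and tolerates a constant $\varepsilon$. If the non-zero entries are $\Omega(\sqrt{\log p/n}+\varepsilon\sqrt{\log(1/\varepsilon)})$ times the noise scale, the program has exactly one KKT point, and this point has the correct signed support. The signal level is optimal up to a factor $\sqrt{\log(1/\varepsilon)}$. We assume neither mutual incoherence nor any moment of the noise, and $O(\log n)$ convex programs find the support. We also determine the sharp recovery threshold of the trimmed LASSO for Gaussian data, which shows that its restriction on $\varepsilon$ cannot be removed.

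## 1 INTRODUCTION

A sparse linear model is often fitted in order to learn which variables matter. With clean Gaussian data and mutually incoherent features, the LASSO finds them from $O(k\log p)$ samples, provided the non-zero entries are $\Omega(\sigma\sqrt{\log p/n})$, where $\sigma$ is the noise scale (Wainwright, 2009). One corrupted label can destroy this guarantee.

Most work on corrupted labels bounds the $\ell_2$ error. Efficient estimators attain $\sigma(\sqrt{k\log(p/k)/n}+\varepsilon)$ up to logarithmic factors; see Dalalyan and Thompson (2019), Chinot (2020), Thompson (2020), Minsker et al. (2022) and Shen et al. (2023). Deducing the support from such a bound by thresholding loses a factor of about $\sqrt k$ in the noise term.

The direct results on support recovery have other restrictions. Nguyen and Tran (2013) assume incoherence and a corruption that is independent of the features. Chen et al. (2013) allow corrupted features as well, but only for $\varepsilon$ of order $1/(\sqrt k\log p)$. Concave penalties remove incoherence (Loh and Wainwright, 2017). For robust losses, however, the oracle theorems of Loh (2017) and Pan et al. (2021) require $n=\Omega(k^2+k\log p)$ and involve no adversary.

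**Motivation** Our starting point is Theorem 1 of Maurya et al. (2026). It states that every integral KKT point of a trimmed LASSO has the correct support and $\ell_\infty$ error $O(\varepsilon\log(1/\varepsilon))$. It assumes incoherence, sub-Gaussian noise and
$$n=\Omega\Big(\frac{k^3\log p}{\varepsilon^2\log^2(1/\varepsilon)}\Big),$$
and its proof also requires $\sqrt k\,\varepsilon\log(1/\varepsilon)$ to be small. A guarantee for all KKT points is valuable because it does not depend on the solver. We obtain one at the sample size of the clean LASSO, with $\varepsilon$ independent of $k$.

### 1.1 Main contributions and discussion

1. **Exact support recovery:** For $n=\Omega(k\log p)$ and $\varepsilon$ below a constant, our program has a unique KKT point with the correct signed support whenever
$$\min_{j:\theta^*_j\ne0}|\theta_j^*|=\Omega\Big(\sigma\sqrt{\log p/n}+\sigma\varepsilon\sqrt{\log(1/\varepsilon)}\Big).$$
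For $k\le p/2$, the first term is necessary for any method even on clean Gaussian data (Ndaoud and Tsybakov, 2020). A term $\sigma\varepsilon$ is necessary by the usual two-point argument (Chen et al., 2018).

   As an example, take $p=k^2$, $n\asymp k\log p$ and $\varepsilon=k^{-1/4}$. We detect entries of order $\sigma k^{-1/4}\sqrt{\log k}$. The $\ell_2$ bounds above need entries of order $\sigma$, and the direct results do not apply.

2. **Estimation error:** The $\ell_\infty$ error has the order displayed above. The corruption term of the $\ell_2$ error is $\varepsilon\sqrt{\log(1/\varepsilon)}$, compared with $\sqrt k\,\varepsilon\log(1/\varepsilon)$ in Maurya et al. (2026).

3. **Algorithm:** A sequence of convex programs halves the distance to the KKT point at each step, from any starting point.

4. **A sharp threshold for the trimmed LASSO:** For standard Gaussian features, its global minimizer succeeds or fails according to whether
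$$\sqrt{2k\log p/n}+\tfrac{3\sqrt3}{2}\sqrt k\,\varepsilon\log(1/\varepsilon)$$
is below or above $1$. Thus the cubic sample size is unnecessary for that estimator too, but item 1 requires a different program.

Throughout, only the labels are corrupted, as in Theorem 1 of Maurya et al. (2026).

## 2 DATA GENERATION PROCESS

The clean labels are
$$y_i^0=\langle X_i,\theta^*\rangle+e_i,\qquad i\in[n].$$
The vector $\theta^*\in\mathbb R^p$, $p\ge3$, has support $S$ of size $k\ge1$. The rows $X_i$ of the matrix $X$ are i.i.d. with mean zero and covariance $\Sigma$, and $\mathbb E\exp\langle X_i,v\rangle\le\exp(K^2\|v\|_2^2/2)$ for all $v$. The $e_i$ are i.i.d. and independent of $X$.

**Corruption Model:** The adversary sees $X$, $y^0$ and $\theta^*$, picks a set $O$ of $q=\varepsilon n$ indices, and replaces those labels arbitrarily. We observe $X$ and the resulting labels $y$. We also consider *fixed positions*, where $O$ is independent of the data but the new values may depend on everything. Set
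$$\nu=\sqrt{\frac{\log p}{n}},\qquad \eta=\begin{cases}\varepsilon\sqrt{\log(1/\varepsilon)}&\text{in general},\\ \varepsilon&\text{for fixed positions.}\end{cases}$$

Our question is whether $S$ can be recovered from $O(k\log p)$ such samples when the non-zero entries are only of order $\sigma(\nu+\eta)$.

## 3 A NON-CONVEX FORMULATION

Up to a rescaling of $\lambda>0$, Maurya et al. (2026) study the following relaxation of sparse least trimmed squares (Alfons et al., 2013):
$$\min_{\theta,\,b\in[0,1]^n}\ \frac1{2n}\sum_{i}b_i(y_i-\langle X_i,\theta\rangle)^2+\lambda\|\theta\|_1\quad\text{subject to}\quad\sum_ib_i=n-q.\tag{1}$$
A pair $(b,\theta)$ is a KKT point of (1) when each block is optimal given the other. It is integral when $b\in\{0,1\}^n$. We first note that their theorem cannot hold for all integral KKT points when $p\ge n$, a case its hypotheses allow.

**Proposition 1.** *Let the features be standard Gaussian, $p\ge n$ and $1\le q<n$. Replace $y^0_1$ by $M$. For every $R$, with probability tending to one as $M\to\infty$, problem (1) has an integral KKT point with $\|\theta-\theta^*\|_2>R$.*

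*Proof.* Fix $D\subseteq\{2,\dots,n\}$ with $|D|=q$. Let $\theta_M$ be the minimum-norm optimal $\theta$ for $b=\mathbf 1_{D^c}$. Its residual $r$ satisfies $\|\sum_{i\notin D}r_iX_i\|_\infty\le n\lambda$. The rows $X_i$ are linearly independent, so $r_{D^c}$ is bounded uniformly in $M$. In particular $M-\langle X_1,\theta_M\rangle$ is bounded, and $\|\theta_M\|_2\to\infty$. Since $\theta_M$ is independent of the samples in $D$, their absolute residuals tend to infinity in probability. Once they are the $q$ largest, $(\mathbf 1_{D^c},\theta_M)$ is a KKT point. □

We therefore use a convex loss and place the non-convexity in the penalty. Our program is
$$\min_{\theta\in\mathbb R^p}\ F(\theta)=L_y(\theta)+\lambda_1\big(\|\theta\|_1-Q(\theta)\big)+\lambda_2\|\phi(\theta)\|_2,\tag{2}$$
where scalar functions act entrywise and
$$L_y(\theta)=\frac\sigma n\sum_i\sqrt{\sigma^2+(y_i-\langle X_i,\theta\rangle)^2},\qquad \phi(x)=x\,(1-|x|/\tau)_+^2,$$
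$$Q(\theta)=\max_{u\in U}\Big\{\langle u,\theta\rangle-\frac\tau2\|u\|_2^2\Big\},\qquad U=\{u:\|u\|_\infty\le1,\ \|u\|_1\le h\}.$$

The first term is the pseudo-Huber loss. For $h\ge p$, the second term is the minimax concave penalty of Zhang (2010). The budget $h$, in the spirit of the trimmed $\ell_1$ penalty (Gotoh et al., 2018), keeps dense vectors penalized and so replaces the usual side constraint.

The third term handles the adversary, who can move a gradient coordinate by about $\sigma\eta$. An $\ell_1$ weight of that size can make the origin stationary once $\eta\gg k^{-1/2}$. However, the adversary cannot move many coordinates that far at once, so a Euclidean norm on the small entries suffices.

The gradient $u(\theta)=\nabla Q(\theta)$ is the Euclidean projection of $\theta/\tau$ onto $U$. It is therefore $(1/\tau)$-Lipschitz, with $\|u(\theta)\|_2\le\sqrt h$. Also $\phi'(x)=(1-|x|/\tau)_+(1-3|x|/\tau)$. Hence $|\phi'|\le1$, $\phi'(0)=1$, and $\phi'$ is $(4/\tau)$-Lipschitz. We write $\circ$ for the entrywise product.

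**Definition 1** (KKT points)**.** A vector $\theta$ is a KKT point of (2) if
$$\nabla L_y(\theta)+\lambda_1(g-u(\theta))+\lambda_2\,\phi'(\theta)\circ g'=0$$
for some subgradient $g$ of $\|\cdot\|_1$ at $\theta$ and some subgradient $g'$ of $\|\cdot\|_2$ at $\phi(\theta)$.

Linearizing $Q$ and $\phi$ at a point $\vartheta$ gives the convex function
$$F_\vartheta(\theta)=L_y(\theta)+\lambda_1\big(\|\theta\|_1-\langle u(\vartheta),\theta\rangle\big)+\lambda_2\|\phi(\vartheta)+\phi'(\vartheta)\circ(\theta-\vartheta)\|_2.\tag{3}$$

**Lemma 1.** *A vector $\vartheta$ is a KKT point if and only if it minimizes $F_\vartheta$. Every local minimizer of $F$ is a KKT point.*

*Proof.* Definition 1 says that $0\in\partial F_\vartheta(\vartheta)$. Moreover,
$$F_\vartheta(\theta)-F_\vartheta(\vartheta)=F(\theta)-F(\vartheta)+O(\|\theta-\vartheta\|_2^2).$$
So at a local minimizer $\vartheta$ of $F$, the convex function $F_\vartheta$ has no descent direction. □

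## 4 ESTIMATION AND SUPPORT RECOVERY

We tune (2) by
$$\lambda_1=C_1\sigma\nu,\qquad\lambda_2=C_1\sigma\eta,\qquad\tau=C_2\sigma(\nu+\eta).\tag{4}$$
The *oracle estimator* $\theta^{\rm or}(y)$ is the minimizer of $L_y$ over vectors supported on $S$. It is unique whenever $X_S$, the submatrix of columns in $S$, has full column rank.

**Assumption 1** (Positive Definiteness)**.** $\Sigma\succeq\alpha I$ for some $\alpha>0$.

**Assumption 2** (Noise Scale)**.** The noise is symmetric and $\mathbf P(|e_i|\le\sigma)\ge1/4$.

**Assumption 3** (Minimum Weight)**.** $|\theta_j^*|\ge2\tau$ for all $j\in S$.

Assumption 1 takes the place of the conditions on $\Sigma_{SS}$ and on incoherence in Maurya et al. (2026). Formally, neither set of conditions implies the other.

Symmetry costs only constants, by the pairing device used in Pensia et al. (2020). If $\mathbf P(|e_i|\le\sigma/\sqrt2)\ge1/2$, replace disjoint pairs of samples by their differences divided by $\sqrt2$. This preserves $K$ and $\Sigma$, halves $n$, doubles $\varepsilon$ and gives Assumption 2. All sub-Gaussian noise is thus covered, and so is Cauchy noise.

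**Theorem 1.** *There are positive constants $c_0,C_1,C_2,C$, depending only on $K$ and $\alpha$, with the following property. Let $\varepsilon\le c_0$ and $k\le h\le c_0n/\log p$, and use the tuning (4). Under Assumptions 1–3, with probability $1-O(1/p)$, the following hold for every allowed corruption.*

1. *Problem (2) has exactly one KKT point $\hat\theta$. It is the global minimizer and equals $\theta^{\rm or}(y)$.*
2. *$\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^*)$.*
3. *The errors satisfy*
$$\|\hat\theta-\theta^*\|_\infty\le C\sigma(\nu+\eta),\qquad\|\hat\theta-\theta^*\|_2\le C\sigma\Big(\sqrt{\tfrac{k+\log p}n}+\varepsilon\sqrt{\log(1/\varepsilon)}\Big).$$

The choice $h=c_0n/\log p$ requires no knowledge of $k$.

*Proof Overview.* As in the primal-dual witness method (Wainwright, 2009), we control the oracle's error on $S$ and its gradient off $S$. Collect both in a vector $f(y)\in\mathbb R^p$:
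$$f_S(y)=\theta^{\rm or}_S(y)-\theta_S^*,\qquad f_{S^c}(y)=-\nabla L_y(\theta^{\rm or}(y))_{S^c}.$$
The central estimate (Lemma 5) is
$$|\langle v,f(y)\rangle|\le C_0\sigma\big(\nu\|v\|_1+\eta\|v\|_2\big)\quad\text{for all }v\in\mathbb R^p.\tag{5}$$
Dalalyan and Thompson (2019) use a mixed-norm bound of this shape for the direct contribution of the outliers. Here it must hold after refitting $k$ coefficients to the corrupted data. Expanding around $\theta^*$ would leave a remainder of order $k/n$, which exceeds $\nu$ unless $n$ is nearly quadratic in $k$.

We expand around the clean oracle instead. Changing the labels in a set $T$ moves $\langle v,f\rangle$ by about $\sum_{i\in T}|a_i|/n$ at most, where $a$ is a data-dependent influence vector. Lemma 4 shows that no small set carries much of the mass of $a$. Its proof leaves out the whole set $T$, extending the leave-one-out method of El Karoui (2013) and Lei et al. (2018).

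The same lemma controls the noise. By symmetry, each $f_j(y^0)$ has median zero. By Talagrand's inequality, changing $O(\sqrt{n\log p})$ labels of bounded average influence then suffices to reverse its sign. Hence $|f_j(y^0)|=O(\sigma\nu)$.

Finally, the two penalties dominate the two terms of (5), which makes the KKT point unique (Lemma 6). Complete proofs are in Section A. □

## 5 CONSTRUCTING AN ALGORITHM

Lemma 1 suggests a fixed-point iteration. It combines local linear approximation (Zou and Li, 2008) with the linearization used in composite minimization (Lewis and Wright, 2016).

**Algorithm 1** FIND-THE-SUPPORT

1. **Input:** $X$, $y$, $\sigma,\lambda_1,\lambda_2,\tau,h$, and any $\theta^{(0)}\in\mathbb R^p$.
2. **For** $i=1,\dots,N=\lceil\log_2n\rceil+3$, let $\theta^{(i)}$ be any minimizer of $F_{\theta^{(i-1)}}$.
3. **Return** $\{j:|\theta_j^{(N)}|>\tau/2\}$.

Each step is a second-order cone program of size $O(np)$.

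**Proposition 2.** *On the event of Theorem 1, the iterates exist and satisfy $\|\theta^{(i)}-\hat\theta\|_2\le2^{1-i}\sigma$ for $i\ge1$. Algorithm 1 returns $S$.*

## 6 A SHARP THRESHOLD FOR THE TRIMMED LASSO

We return to problem (1). Let $X$ have i.i.d. $\mathcal N(0,1)$ entries and let $e_i\sim\mathcal N(0,\sigma^2)$. Consider a sequence of problems with $p\to\infty$, $k\le p/2$, $(k+\log p)/n\to0$, $q\ge1$ and $\varepsilon\to0$. The adversary chooses the positions. Define
$$\gamma=\sqrt{\frac{2\log p}n}+\frac{3\sqrt3}2\,\varepsilon\log\frac1\varepsilon,\qquad\rho=\sqrt{\sigma^2+k\lambda^2}.$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold with probability tending to one.*

*(a) Suppose $\limsup\gamma\rho/\lambda<1$ and $\min_{j\in S}|\theta_j^*|>C\lambda$. Then for every corruption, every global minimizer of (1) has the correct signed support and $\ell_\infty$ error at most $C\lambda$.*

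*(b) Suppose $\liminf\gamma\rho/\lambda>1$. Then for some corruption, no KKT point of (1) has the correct signed support.*

Since $\rho/\lambda=\sqrt{k+\sigma^2/\lambda^2}$, the threshold is $\sqrt k\,\gamma=1$. Below it, a choice $\lambda\asymp\sigma\gamma$ succeeds. Above it, every sequence $\lambda$ fails, however strong the signal. When the corruption term is negligible, we recover the threshold $n=2k\log p$ of Wainwright (2009).

*Proof Overview.* Shrinkage inflates the residuals to scale $\rho$, so trimming occurs at level $\rho R$, where $R=\sqrt{2\log(1/\varepsilon)}$. For any $x^2+g^2<1$, the adversary can find $q$ samples on which an irrelevant feature is about $xR$ and the residual is about $-g\rho R$. Raising these residuals to just below $\rho R$ adds $\varepsilon\rho R^2x(1+g)$ to the correlation of that feature with the residual. The supremum of $x(1+g)$ is $3\sqrt3/4$. Section A.5 shows that this attack works and that no attack does better. □

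## 7 CONCLUSION AND FUTURE DIRECTION

A non-convex program with a single KKT point recovers the support from $O(k\log p)$ samples, even when a constant fraction of the labels is adversarial. The trimmed LASSO cannot do so, and we have located its threshold exactly. We did not optimize the constant $c_0$. We leave open whether a program with a single KKT point can remove the factor $\sqrt{\log(1/\varepsilon)}$ for adversarial positions, and how the result changes when features are corrupted too.

# Supplementary Material

## A Proofs of the Main Results

We write $\|\cdot\|$ for the Euclidean norm, and $\|a\|_{(t)}$ for the Euclidean norm of the $t$ entries of $a$ that are largest in absolute value.

In Sections A.1–A.4 we rescale so that $\sigma=1$. Then
$$\nabla L_y(\theta)=-\tfrac1nX^\top\psi(y-X\theta),\qquad\psi(r)=r/\sqrt{1+r^2}.$$
The function $\psi$ is odd, with $|\psi|\le1$, $0<\psi'\le1$ and $|\psi''|\le1$.

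The constants $c,C$ depend only on $K,\alpha$ and may change between lines. Call an integer $t$ *admissible* if $\log p\le t\le c_*n$. We choose $c_*$ sufficiently small, and then $c_0$ sufficiently small; no other constant depends on these two. For admissible $t$, set
$$\ell_t=\log(n/t),\qquad m=\lfloor t/\log p\rfloor,\qquad\delta^2=(t\ell_t+k)/n.$$
Then $\binom nt\le\exp(2t\ell_t)$, and $\delta$ is as small as we wish. Since $k\log p\le n$, we also have
$$\delta^2\ell_t\le\frac tn\log^2\frac nt+\frac kn\log\frac nk+\frac{k\log k}n\le3.\tag{6}$$

### A.1 Curvature and stability of the oracle

**Lemma 2.** *There are constants $c_1,c_2>0$ such that, for each admissible $t$, the following hold with probability $1-O(1/p)$.*

*(D1) If $v$ has at most $m$ non-zero entries outside $S$, then $\|Xv\|\le C\sqrt n\|v\|$ and $\|Xv\|_{(t)}\le C\delta\sqrt n\|v\|$.*

*(D2) $\|X_S^\top\psi(e)\|\le C\sqrt{n(k+\log p)}$.*

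*(D3) For every $v$ in the cone $\mathcal C=\{v:\nu\|v\|_1\le c_1\|v\|\}$, at least $2c_2n$ indices satisfy both $|e_i|\le1$ and $|\langle X_i,v\rangle|\ge\sqrt\alpha\|v\|/4$.*

The proof is in Section B, and we work on this event. Because $k\nu^2\le c_0$, every vector supported on $S$ lies in $\mathcal C$.

For $I\subseteq[n]$ and $r\in\mathbb R^n$, call $(I,r)$ *regular* if at least $(1-c_2)n$ indices $i\in I$ satisfy $|r_i-e_i|\le1$. For a regular pair and $v\in\mathcal C$, (D3) gives $c_2n$ indices in $I$ with $|r_i|\le2$ and $|\langle X_i,v\rangle|\ge c\|v\|$. Since $\psi$ is increasing and $\psi'\ge\psi'(3)$ on $[-3,3]$, it follows that
$$\frac1n\sum_{i\in I}\big[\psi(r_i)-\psi(r_i-\langle X_i,v\rangle)\big]\langle X_i,v\rangle\ge c\|v\|\min\{\|v\|,1\},\tag{7}$$
$$\frac1n\sum_{i\in I}\psi'(r_i)\langle X_i,v\rangle^2\ge c\|v\|^2.\tag{8}$$

Let $\bar\theta=\theta^{\rm or}(y^0)$ and $\bar r=y^0-X\bar\theta$.

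**Lemma 3.** *We have $\|\bar\theta-\theta^*\|\le C\sqrt{(k+\log p)/n}$. Suppose that $\theta$ is supported on $S$ and solves*
$$X_S^\top\big(\psi(y^0-X\theta)+\zeta\big)=0,\tag{9}$$
*where $\zeta$ is $t$-sparse and $\|\zeta\|_\infty\le2$. Then*
$$\|\theta-\bar\theta\|\le C\delta\sqrt{t/n},\qquad\|X(\theta-\bar\theta)\|\le C\delta\sqrt t\le\sqrt t,$$
*and $(T^c,y^0-X\theta)$ is regular for every set $T$ with $|T|\le t$.*

*Proof.* Apply (7) with $I=[n]$, $r=e$ and $v=\bar\theta-\theta^*$. Since $X_S^\top\psi(\bar r)=0$, the left side equals $\langle\psi(e),Xv\rangle/n$. By (D2), $\min\{\|v\|,1\}\le C\sqrt{(k+\log p)/n}<1$, which proves the first claim. By (D1), $\|\bar r-e\|^2\le C(k+t)$, so $([n],\bar r)$ is regular.

Now apply (7) with $r=\bar r$ and $v=\theta-\bar\theta$. By (9), the left side equals
$$\tfrac1n\langle\zeta,Xv\rangle\le\tfrac{2\sqrt t}n\|Xv\|_{(t)}\le C\delta\sqrt{t/n}\,\|v\|.$$
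This and (D1) give the two norm bounds. Finally, $\|X(\theta-\theta^*)\|^2\le C(k+t)$. So at most $C(k+t)+t\le c_2n$ indices either lie in $T$ or have $|\langle X_i,\theta-\theta^*\rangle|>1$. □

Equation (9) holds for the oracle after $t$ labels are changed, and also after $t$ samples are deleted.

### A.2 The influence of a set of labels

Let $w=\psi'(\bar r)$ and $H=\frac1nX^\top\operatorname{diag}(w)X$. By (8), $H_{SS}\succeq cI$. For $v\in\mathbb R^p$, define $z$ and the influence vector $a$ by
$$z_{S^c}=v_{S^c},\qquad(Hz)_S=v_S,\qquad a=Xz.\tag{10}$$

**Lemma 4.** *Fix an admissible $t$, a set $T_0$ of $t$ indices, and a set $\mathcal V$ of at most $\exp(3t)$ unit vectors that are $m$-sparse. With probability $1-O(1/p)$, every $v\in\mathcal V$ satisfies the following.*

*(i) $\|a\|\le C\sqrt n$, $\ \|a\|_{(t)}\le C\sqrt{t\ell_t}$, and $\|a_{T_0}\|\le C\sqrt t$.*

*(ii) Whenever $y'$ agrees with $y^0$ outside a set $T$ with $|T|\le t$,*
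$$|\langle v,f(y')-f(y^0)\rangle|\le\frac2n\sum_{i\in T}|a_i|+\frac{Ct}n.$$

*Proof.* (i) By (10), (D1) and $0\le w_i\le1$,
$$c\|z_S\|^2\le z_S^\top H_{SS}z_S=\langle z_S,v_S\rangle-z_S^\top H_{SS^c}v_{S^c}\le C\|z_S\|.$$
Thus $\|z\|\le C$ and $\|a\|\le C\sqrt n$.

Fix $T$ with $|T|=t$, and let $\tilde\theta$ be the oracle computed from the clean samples outside $T$. Put $\tilde w_i=\psi'(y^0_i-\langle X_i,\tilde\theta\rangle)$ for $i\notin T$ and $\tilde w_i=0$ for $i\in T$. Define $\tilde H$ and $\tilde z$ from $\tilde w$ as in (10). If the rows of $X_S$ outside $T$ have rank below $k$, which (D3) excludes, set $\tilde z=0$.

The vector $\tilde z$ is independent of the rows in $T$. Conditionally on the other samples, the entries of $(X\tilde z)_T$ are therefore independent and $K\|\tilde z\|$-sub-Gaussian. With probability at least $1-\exp(-x)$,
$$\|(X\tilde z)_T\|\le C\|\tilde z\|\sqrt{t+x}.\tag{11}$$
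Use $x=6t\ell_t$ for all pairs $(T,v)$, and $x=4t$ for all pairs $(T_0,v)$. The total failure probability is at most $2\exp(-t)\le2/p$.

We now intersect with the event of Lemma 2. Lemma 3 and (8) give $\tilde H_{SS}\succeq cI$, so $\|\tilde z\|\le C$ as above. Since $\psi'$ is $1$-Lipschitz,
$$\|\tilde w-w\|^2\le t+\|X(\tilde\theta-\bar\theta)\|^2\le2t.$$
Also $\|\tilde w-w\|_\infty\le1$. Together these give $\|(\tilde w-w)\circ a\|\le\sqrt2\|a\|_{(t)}$.

The difference $d=z-\tilde z$ is supported on $S$ and satisfies $(\tilde Hd)_S=((\tilde H-H)z)_S$. Hence
$$c\|d\|^2\le d^\top\tilde Hd=\tfrac1n\langle(\tilde w-w)\circ a,Xd\rangle\le\tfrac C{\sqrt n}\|a\|_{(t)}\|d\|.$$
By (D1), $\|Xd\|_{(t)}\le C\delta\|a\|_{(t)}$. Therefore
$$\|a_T\|\le\|(X\tilde z)_T\|+C\delta\|a\|_{(t)}.\tag{12}$$
Maximize over $T$ and use (11). As $C\delta\le1/2$, the last term is absorbed by the left side, and $\|a\|_{(t)}\le C\sqrt{t\ell_t}$. For $T=T_0$, (12) and (6) then give $\|a_{T_0}\|\le C\sqrt t+C\delta\sqrt{t\ell_t}\le C\sqrt t$.

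(ii) Let $\theta'=\theta^{\rm or}(y')$, $x=X(\theta'-\bar\theta)$ and $\zeta=\psi(y'-X\theta')-\psi(y^0-X\theta')$. Then $\zeta$ is supported on $T$, $\|\zeta\|_\infty\le2$, and $\theta'$ solves (9). So $\|x\|\le C\delta\sqrt t$. Write
$$\psi(y'-X\theta')-\psi(\bar r)+w\circ x=\zeta+R,\qquad R=\psi(\bar r-x)-\psi(\bar r)+w\circ x.$$
The bounds on $\psi'$ and $\psi''$ give $|R_i|\le\min\{|x_i|,x_i^2\}$.

Take the inner product of the first identity with $a/n$. Both $\psi(y'-X\theta')$ and $\psi(\bar r)$ are orthogonal to the columns of $X_S$, so their difference contributes $\langle v_{S^c},f_{S^c}(y')-f_{S^c}(y^0)\rangle$. The term $w\circ x$ contributes $z^\top H(\theta'-\bar\theta)=\langle v_S,f_S(y')-f_S(y^0)\rangle$. Thus
$$\langle v,f(y')-f(y^0)\rangle=\tfrac1n\langle a,\zeta+R\rangle.$$
We have $|\langle a,\zeta\rangle|\le2\sum_{i\in T}|a_i|$. Separating the $t$ largest entries of $a$ from the rest, and using (i) and (6),
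$$|\langle a,R\rangle|\le\|a\|_{(t)}\|x\|+\frac{\|a\|_{(t)}}{\sqrt t}\|x\|^2\le C\delta t\sqrt{\ell_t}\le Ct.\qquad\square$$

### A.3 The witness bound

**Lemma 5.** *With probability $1-O(1/p)$, inequality (5) holds for every allowed corruption, with a constant $C_0\ge1$.*

*Proof.* **The noise.** We use the convex distance inequality (Talagrand, 1995, Theorem 4.1.1) in the following form. Let $e$ have independent coordinates and let $\mathbf P(e\in A)\ge1/2$. With probability at least $1-2\exp(-x^2/4)$, for every $\omega\in[0,\infty)^n$ there is $e'\in A$ with $\sum_{i:e_i'\ne e_i}\omega_i\le x\|\omega\|$.

Condition on $X$, with $X_S$ of full column rank. The map $e'\mapsto f(X\theta^*+e')$ is odd and the noise is symmetric. So each of the $2p$ sets
$$A_j^\pm=\{e':\pm f_j(X\theta^*+e')\le0\}$$
has probability at least $1/2$. With $x=3\sqrt{\log p}$, Talagrand's conclusion holds for all of them with probability at least $1-4/p$.

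Apply Lemma 4 to the coordinate vectors, with $t=\lceil C'\sqrt{n\log p}\rceil$ and $C'$ a large constant. This $t$ is admissible for small $c_0$. Let $a$ be the influence vector of coordinate $j$, and take $\omega_i=1+|a_i|$. Then $\|\omega\|\le C\sqrt n$, with $C$ independent of $C'$. We obtain $e'\in A_j^\pm$ that differs from $e$ on a set $T$ with $\sum_{i\in T}(1+|a_i|)\le t$. Lemma 4(ii) now gives $\pm f_j(y^0)\le Ct/n$. Hence $\|f(y^0)\|_\infty\le C\nu$.

**The corruption.** Now take $t=\max\{q,\lceil\log p\rceil\}$. Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres on all supports of size $\min\{m,p\}$, with $|\mathcal V|\le(5p)^m\le\exp(3t)$. For fixed positions, choose $T_0\supseteq O$. Put $\eta_t=(t/n)\sqrt{\ell_t}$ in general and $\eta_t=t/n$ for fixed positions.

Let $\Delta=f(y)-f(y^0)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\|\Delta\|_{(m)}\le2\max_{v\in\mathcal V}|\langle v,\Delta\rangle|\le C\eta_t.$$
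All entries of $\Delta$ outside its $m$ largest are at most $\|\Delta\|_{(m)}/\sqrt m$ in absolute value. So for every $v$,
$$|\langle v,\Delta\rangle|\le C\eta_t\big(\|v\|+\|v\|_1/\sqrt m\big).$$
Since $\eta_t\le\sqrt{t/n}$ and $m\ge t/(2\log p)$, we have $\eta_t/\sqrt m\le\sqrt2\nu$. If $t=q$ then $\eta_t=\eta$, and otherwise $\eta_t\le\sqrt2\nu$. Adding the bound on $f(y^0)$ proves (5). □

### A.4 Proofs of Theorem 1 and Proposition 2

Take $C_1=2C_0$, and take $C_2\ge C_0$ sufficiently large. Keep $t=\max\{q,\lceil\log p\rceil\}$, and write $\hat\theta=\theta^{\rm or}(y)$ and $s=\operatorname{sign}(\theta^*)$.

By (5), $\|\hat\theta-\theta^*\|_\infty\le C_0(\nu+\eta)\le\tau$. By Assumption 3, $\operatorname{sign}(\hat\theta)=s$ and $|\hat\theta_j|\ge\tau$ on $S$. Hence $\phi(\hat\theta)=0$. The projection of $\hat\theta/\tau$ onto $[-1,1]^p$ is $s$, which lies in $U$ because $k\le h$. Hence $u(\hat\theta)=s$. Inequality (5) also gives
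$$|\langle\nabla L_y(\hat\theta),v\rangle|\le\tfrac12\big(\lambda_1\|v_{S^c}\|_1+\lambda_2\|v_{S^c}\|\big)\quad\text{for all }v.\tag{13}$$

**Lemma 6.** *The functions $F$ and $F_\vartheta$ attain their minima. For every $\vartheta$, each minimizer $\theta^+$ of $F_\vartheta$ satisfies $\|\theta^+-\hat\theta\|\le\min\{1,\|\vartheta-\hat\theta\|/2\}$.*

*Proof.* Both functions are bounded below by
$$\tfrac1n\|X\theta\|_1+\lambda_1\big(\|\theta\|_1-\sqrt h\|\theta\|\big)_+-\tfrac1n\|y\|_1.$$
If the middle term vanishes at some $\theta\ne0$, then $\theta\in\mathcal C$, and the first term is positive by (D3). By homogeneity and compactness of the sphere, both functions are coercive.

Let $v=\theta^+-\hat\theta$, $d=\vartheta-\hat\theta$ and $M(\theta)=\phi(\vartheta)+\phi'(\vartheta)\circ(\theta-\vartheta)$. Optimality gives
$$\nabla L_y(\theta^+)+\lambda_1(g-u(\vartheta))+\lambda_2\phi'(\vartheta)\circ g'=0,\tag{14}$$
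where $g$ is a subgradient of $\|\cdot\|_1$ at $\theta^+$ and $g'$ is a subgradient of $\|\cdot\|$ at $M(\theta^+)$.

For the first penalty, $\langle g,v\rangle\ge\|\theta^+\|_1-\|\hat\theta\|_1\ge\langle s,v\rangle+\|v_{S^c}\|_1$. Since $s=u(\hat\theta)$,
$$\langle g-u(\vartheta),v\rangle\ge\|v_{S^c}\|_1-\min\{2\sqrt h,\|d\|/\tau\}\,\|v\|.$$

For the second penalty, $\langle\phi'(\vartheta)\circ g',v\rangle\ge-\|v\|\ge\|v_{S^c}\|-2\|v\|$. We also need a local bound. Taylor's formula and $\phi(\hat\theta)=0$ give $\|M(\hat\theta)\|\le2\|d\|^2/\tau$. For $j\notin S$ we have $|\phi'(\vartheta_j)-1|\le4\|d\|/\tau$. Hence
$$\begin{aligned}\langle\phi'(\vartheta)\circ g',v\rangle&\ge\|M(\theta^+)\|-\|M(\hat\theta)\|\ge\|\phi'(\vartheta)\circ v\|-2\|M(\hat\theta)\|\\&\ge\|v_{S^c}\|-\tfrac4\tau\|d\|(\|v\|+\|d\|).\end{aligned}$$

Let $\mathcal D=\langle\nabla L_y(\theta^+)-\nabla L_y(\hat\theta),v\rangle$, which is non-negative by convexity. Take the inner product of (14) with $v$, and use (13) and $(\lambda_1+\lambda_2)/\tau=C_1/C_2$. This gives
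$$\mathcal D+\frac{\lambda_1}2\|v_{S^c}\|_1\le\min\Big\{2C_1(\nu\sqrt h+\eta)\|v\|,\ \frac{4C_1}{C_2}\|d\|(\|v\|+\|d\|)\Big\}.\tag{15}$$

The first bound in (15) gives $\nu\|v\|_1\le5(\nu\sqrt h+\eta)\|v\|$, so $v\in\mathcal C$ for small $c_0$. By Lemma 3, $(O^c,y-X\hat\theta)$ is regular. The samples in $O$ contribute non-negative terms to $\mathcal D$, so (7) gives $\mathcal D\ge c\|v\|\min\{\|v\|,1\}$. For small $c_0$, the first bound in (15) now forces $\|v\|\le1$.

If $\|v\|>\|d\|/2$, the second bound gives $c\|v\|^2\le24(C_1/C_2)\|v\|^2$. This is impossible once $C_2>24C_1/c$. □

*Proof of Theorem 1.* By Lemmas 1 and 6, any KKT point $\vartheta$ satisfies $\|\vartheta-\hat\theta\|\le\|\vartheta-\hat\theta\|/2$, so $\vartheta=\hat\theta$. A global minimizer exists and is a KKT point, which proves claim 1. The signs and the $\ell_\infty$ bound were established above. The $\ell_2$ bound follows from Lemma 3, because
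$$\delta\sqrt{t/n}\le\tfrac tn\sqrt{\ell_t}+\sqrt{k/n}\le\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt2\nu+\sqrt{k/n}.\qquad\square$$

*Proof of Proposition 2.* Lemma 6 gives existence and the rate. At $i=N$, the distance to $\hat\theta$ is at most $1/(4n)\le\tau/4$. The entries of $\hat\theta$ vanish off $S$ and are at least $\tau$ in absolute value on $S$. □

### A.5 Proof of Theorem 2

In this section $C$ is an absolute constant. All $o(\cdot)$ terms are uniform over indices, corruptions and the points considered. Put $\ell=\log(1/\varepsilon)$ and
$$B=n\gamma=\sqrt{2n\log p}+\tfrac{3\sqrt3}2q\ell,$$
so that $\log p=o(B)$.

Let $Z_j$ be column $j$ of $X$, and let $s=\operatorname{sign}(\theta_S^*)$, $X_S^+=(X_S^\top X_S)^{-1}X_S^\top$ and $P=X_SX_S^+$. We now use $\bar\theta$ for the clean LASSO witness, which is supported on $S$, and $\bar r$ for its residual:
$$\bar\theta_S=\theta_S^*+X_S^+e-n\lambda(X_S^\top X_S)^{-1}s,\qquad\bar r=y^0-X\bar\theta=(I-P)e+n\lambda(X_S^+)^\top s.$$
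Then $X_S^\top\bar r=n\lambda s$. The two summands of $\bar r$ are orthogonal, and $X_S^\top X_S/n\to I$ in operator norm. So $\|\bar r\|^2=(1+o(1))n\rho^2$ with probability tending to one.

The law of $\bar r$ is rotation invariant. Using an independent $\chi_n$ variable for the length, write $\bar r=\hat\rho G$ with $G\sim\mathcal N(0,I_n)$. Then $G$ is independent of $(Z_j)_{j\notin S}$, and $\hat\rho=(1+o(1))\rho$.

**Lemma 7.** *With probability tending to one, the following hold, with $j$ ranging over $S^c$.*

*(G1) Both $\max_j\langle Z_j,G\rangle$ and $\max_j|\langle Z_j,G\rangle|$ equal $(1+o(1))\sqrt{2n\log p}$.*

*(G2) $\|G_T\|^2+\|(Z_j)_T\|^2\le2|T|\ell+o(B)$ whenever $|T|\le q$.*

*(G3) At least $3q$ indices satisfy $G_i^2\ge(2-o(1))\ell$.*

*(G4) $\|Xv\|_{(q)}\le o(1)\|Xv\|+C\sqrt{\log p}\,\|v_{S^c}\|_1$ for all $v$.*

*(G5) $\|PZ_j\|_{(q)}=o(\sqrt B)$, and every row $a$ of $nX_S^+$ has $\|a\|_{(q)}\le C\sqrt B$.*

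*(G6) If $k\log p\le n$, then $\|\bar\theta-\theta^*\|_\infty\le C(\sigma\nu+\lambda)$.*

The proof is in Section B.

**Step 1: the largest effect of a corruption.** Fix $\theta$ and an integral $b$ that is optimal for it. Let $D=\{i:b_i=0\}$, $r=y-X\theta$, $r^0=y^0-X\theta$ and $\xi=b\circ r-r^0$. Put $A=O\setminus D$, $A'=D\setminus O$ and $A''=O\cap D$, and let $t=|A|=|A'|$. Then
$$\xi=(r-r^0)\circ\mathbf 1_A-r^0\circ\mathbf 1_{A'}-r^0\circ\mathbf 1_{A''}.$$
Optimality of $b$ gives $\|r_A\|\le\|r^0_{A'}\|$, which is the exchange inequality of Maurya et al. (2026, Lemma 2). Consequently,
$$|\langle a,\xi\rangle|\le3\|r^0\|_{(q)}\|a\|_{(q)}\quad\text{for all }a\in\mathbb R^n.\tag{16}$$

Call $\theta$ *close* if $\|X(\theta-\bar\theta)\|_{(q)}=o(\rho\sqrt B)$. For close $\theta$, (G2) also holds for $G'=r^0/\hat\rho$. We bound the three parts of $\langle Z_j,\xi\rangle/\hat\rho$ in absolute value.

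- The set $A'$ holds the $t$ largest $|G'_i|$ outside $O$. By (G3) and closeness, $\|G'_{A'}\|^2\ge2t\ell-o(B)$. Then (G2) forces $\|(Z_j)_{A'}\|^2=o(B)$, so $A'$ contributes $o(B)$.
- By (G2) and $2|xg|\le x^2+g^2$, the set $A''$ contributes at most $(q-t)\ell+o(B)$.
- The set $A$ contributes at most $\|(Z_j)_A\|(\|G'_{A'}\|+\|G'_A\|)$. By (G2) for $A$ and $A'$, this is at most $(2t\ell+o(B))\max_{x^2+g^2\le1}x(1+g)=\frac{3\sqrt3}2t\ell+o(B)$.

So for close $\theta$ and $j\notin S$,
$$|\langle Z_j,\xi\rangle|\le\tfrac{3\sqrt3}2\rho q\ell+o(\rho B),\qquad\langle PZ_j,\xi\rangle=o(\rho B),\tag{17}$$
where the second bound uses (16) and (G5). Every optimal $b$ is a convex combination of integral optimal ones, and $\xi$ is affine in $b$. Hence (16) and (17) hold for fractional optimal $b$ too.

**Step 2: proof of (a).** For some fixed $\kappa>0$, eventually $\rho B\le(1-2\kappa)n\lambda$. This implies $k\log p\le n$ and $\sigma\nu\le\lambda$. By (G6), $\operatorname{sign}(\bar\theta_S)=s$. By (G1), $|\langle Z_j,\bar r\rangle|\le(1-\kappa)n\lambda$ for $j\notin S$.

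Let $(b,\theta)$ be a global minimizer, where we may take $b$ integral. Put $v=\theta-\bar\theta$, $T=O\cup D$ and $W=\rho\sqrt B+\|Xv\|_{(q)}$. Comparing with $(\mathbf 1_{O^c},\bar\theta)$ gives
$$\tfrac12\|(\bar r-Xv)_{T^c}\|^2+n\lambda\|\theta\|_1\le\tfrac12\|\bar r\|^2+n\lambda\|\bar\theta\|_1.$$
Expand the square, and use $X_S^\top\bar r=n\lambda s$ and $\|\theta\|_1-\|\bar\theta\|_1\ge\langle s,v_S\rangle+\|v_{S^c}\|_1$. With (G2), this yields
$$\tfrac12\|(Xv)_{T^c}\|^2+\kappa n\lambda\|v_{S^c}\|_1\le\tfrac12\|\bar r_T\|^2+\|\bar r_T\|\|(Xv)_T\|\le C\rho\sqrt B\,W.$$
Thus $\|Xv\|\le CW$. Since $n\lambda\ge\rho B$ and $\log p=o(B)$, we also get $\sqrt{\log p}\,\|v_{S^c}\|_1=o(W)$. By (G4), $\|Xv\|_{(q)}=o(W)$, so $\theta$ is close.

Because $b\circ r=y^0+\xi-X\theta$, the vector $\theta$ solves the ordinary LASSO with labels $y^0+\xi$. Consider the vector $\theta'$ supported on $S$ with $\theta'_S=\bar\theta_S+X_S^+\xi$. By (16), (G5) and (G6),
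$$\|\theta'-\theta^*\|_\infty\le C(\lambda+\rho B/n)\le C\lambda,$$
so $\theta'$ has the correct signs. Its residual $r'=\bar r+(I-P)\xi$ satisfies $X_S^\top r'=n\lambda s$. By (G1) and (17),
$$\max_{j\notin S}|\langle Z_j,r'\rangle|\le(1+o(1))\rho B<n\lambda.$$
So $\theta'$ solves the same LASSO. All LASSO solutions have the same residual, so the strict inequality forces $\theta_{S^c}=0$. Full column rank of $X_S$ then gives $\theta=\theta'$.

**Step 3: proof of (b).** For any corruption, suppose $(b,\theta)$ is a KKT point with the correct signed support. Then $X_S^\top(b\circ r)=n\lambda s$, which gives
$$X(\theta-\bar\theta)=P\xi,\qquad b\circ r=\bar r+(I-P)\xi.$$
By (16), (G2) and (G4),
$$\|P\xi\|^2=\langle P\xi,\xi\rangle\le o(1)\|P\xi\|\big(\rho\sqrt B+\|P\xi\|\big).$$
Hence $\|P\xi\|=o(\rho\sqrt B)$, and $\theta$ is close.

Let $j\notin S$ maximize $\langle Z_j,G\rangle$. Fix $\beta\in(0,1)$ with $\beta^2\liminf\gamma\rho/\lambda>1$. It suffices to find a corruption for which every such KKT point satisfies
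$$\langle Z_j,\xi\rangle\ge\tfrac{3\sqrt3}2\beta^2\rho q\ell-o(\rho B).\tag{18}$$
Indeed, (G1) and (17) then give $\langle Z_j,b\circ r\rangle\ge(\beta^2-o(1))\rho B>n\lambda$, contradicting stationarity.

Passing to subsequences, we may assume that either $q\ell=o(B)$ or $q\ell\asymp B$. In the first case, (18) follows from (17) for any corruption.

In the second case, $q/\log p=\Omega(1/(\varepsilon\ell^2))\to\infty$. For each fixed irrelevant column $j'$, the number of indices with
$$X_{ij'}\ge\beta\sqrt{3\ell/2}\quad\text{and}\quad G_i\le-\beta\sqrt{\ell/2}$$
is binomial with mean $n\varepsilon^{\beta^2+o(1)}\gg q$. By Chernoff's inequality and a union bound, with probability tending to one it is at least $q$ for every $j'$. Let $O$ consist of $q$ such indices for $j'=j$, and set
$$y_i=\langle X_i,\bar\theta\rangle+\beta\hat\rho\sqrt{2\ell},\qquad i\in O.$$

Since $\|P\xi\|^2=o(\rho^2q\ell)$, all but $o(q)$ residuals at $\theta$ are within $o(\rho\sqrt\ell)$ of those at $\bar\theta$. By (G3), more than $q$ uncorrupted residuals then exceed, in absolute value, all but $o(q)$ of the corrupted ones. So every integral $b$ that is optimal for $\theta$ has $t=q-o(q)$. By Step 1, $A'$ and $A''$ contribute $o(\rho B)$ to $\langle Z_j,\xi\rangle$. Each $i\in A$ contributes
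$$X_{ij}(y_i-y_i^0)=\hat\rho X_{ij}\big(\beta\sqrt{2\ell}-G_i\big)\ge\tfrac{3\sqrt3}2\beta^2\hat\rho\,\ell.$$
This proves (18) for integral $b$, and averaging proves it for fractional $b$. □

## B Proofs of the Auxiliary Lemmas

*Proof of Lemma 2.* For a fixed $N\times d$ submatrix $A$ of $X$ and fixed unit vectors $u,v$, the variable $u^\top Av$ is $K$-sub-Gaussian. A net argument therefore bounds the operator norm of $A$ by $C\sqrt{N+d+x}$ with probability at least $1-\exp(-x)$.

For (D1), there are at most $p^m\le\exp(t)$ maximal column sets and at most $\exp(2t\ell_t)$ sets of $t$ rows. Taking $x=4t\ell_t$ proves both bounds. For (D2), note that given $e$, the vector $X_S^\top\psi(e)\in\mathbb R^k$ is $K\sqrt n$-sub-Gaussian, and apply the same net argument.

For (D3) we use the small-ball method of Mendelson (2015). For unit $v$, set
$$J_i(v)=\mathbf 1\{|e_i|\le1\}\min\big\{1,\,(4|\langle X_i,v\rangle|/\sqrt\alpha-1)_+\big\}.$$
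The Paley–Zygmund inequality gives $\mathbf P(|\langle X_i,v\rangle|\ge\sqrt\alpha/2)\ge c$. Hence $\mathbb EJ_i(v)\ge4c_2$ for some $c_2>0$.

Let $\epsilon_i$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12),
$$\mathbb E\sup_{v\in\mathcal C,\|v\|=1}\Big|\frac1n\sum_i\big(J_i(v)-\mathbb EJ_i(v)\big)\Big|\le\frac{Cc_1}\nu\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\le Cc_1.$$
Choose $c_1$ so that this is at most $c_2$. By the bounded differences inequality, the supremum is at most $2c_2$ except with probability $\exp(-2c_2^2n)\le1/p$. Then $\sum_iJ_i(v)\ge2c_2n$ for all unit $v\in\mathcal C$, which implies (D3). □

*Proof of Lemma 7.* We use the following standard bound (Vershynin, 2018, Section 7.3). For an $N\times d$ standard Gaussian matrix $A$, with probability at least $1-2\exp(-x^2/2)$, all unit $v$ satisfy $\big|\|Av\|-\sqrt N\big|\le\sqrt d+x$.

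(G1) Given $G$, the inner products are $p-k\ge p/2$ independent $\mathcal N(0,\|G\|^2)$ variables.

(G2) For $|T|=t$, the left side is $\chi^2_{2t}$. Chernoff's method gives $\mathbf P(\chi^2_{2t}\ge x)\le\ell^t\exp(-(1-1/\ell)x/2)$. Also $\log\binom nt\le t\ell+q$ for $t\le q$. A union bound over $t$, $T$ and $j$ therefore applies with
$$x=\frac2{1-1/\ell}\big(t\ell+2q+q\log\ell+2\log p\big)=2t\ell+o(B).$$

(G3) For fixed $\beta<1$, the number of indices with $G_i^2\ge2\beta\ell$ is binomial with mean $n\varepsilon^{\beta+o(1)}\gg q$. Apply Chernoff's inequality and let $\beta$ tend to $1$ slowly.

(G4) Put $\Gamma=q\ell+k+\log p=o(n)$ and $m=\lceil\Gamma/\log p\rceil$. By a union bound, every $v$ with at most $m$ non-zero entries outside $S$ satisfies
$$\tfrac12\sqrt n\|v\|\le\|Xv\|\le2\sqrt n\|v\|,\qquad\|Xv\|_{(q)}\le C\sqrt\Gamma\|v\|.$$
For general $v$, let $v^0$ keep the entries in $S$ and the $m$ largest of the others. Split the rest, in decreasing order of magnitude, into blocks of size $m$. The norms of these blocks sum to at most $\Lambda=\|v_{S^c}\|_1/\sqrt m$. Therefore
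$$\|v^0\|\le2\|Xv\|/\sqrt n+4\Lambda,\qquad\|Xv\|_{(q)}\le C\sqrt\Gamma(\|v^0\|+\Lambda).$$
Combining the two proves (G4), with $o(1)=C\sqrt{\Gamma/n}$.

(G5) Given $X_S$, the vector $(PZ_j)_T$ is Gaussian with covariance $P_{TT}$. For $|T|=q$, this matrix has norm at most $C\Gamma/n$, by (G4) for vectors supported on $S$. A union bound gives $\|PZ_j\|_{(q)}\le C\sqrt{\Gamma/n}\sqrt{q\ell+\log p}=o(\sqrt B)$. Each row of $nX_S^+$ has a uniformly distributed direction, and all rows have norm at most $2\sqrt n$. Another union bound gives $\|a\|_{(q)}\le C\sqrt{q\ell+\log p}$.

(G6) Given $X_S$, the entries of $X_S^+e$ are Gaussian with variance at most $4\sigma^2/n$, so $\|X_S^+e\|_\infty\le C\sigma\nu$. It remains to bound the entries of $\Delta=(n(X_S^\top X_S)^{-1}-I)s$ by a constant.

We have $\|\Delta\|\le C\sqrt{k(k+\log p)/n}$. The component of $\Delta$ along $s$ therefore has entries at most $\|\Delta\|/\sqrt k=o(1)$. The law of $\Delta$ is invariant under the orthogonal maps that fix $s$, so the other component has a uniform direction in $s^\perp$. By concentration on the sphere, its entries are at most
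$$C\|\Delta\|\min\{1,\sqrt{\log p/k}\}\le C\sqrt{k\log p/n}\le C.\qquad\square$$
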